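# Profit Maximization in Bilateral Trade against an Adaptive Adversary: The Minimax Regret Is $\Theta(T^{2/3}\log T)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A broker repeatedly offers one price to a seller and another to a buyer, keeps the difference when both accept, and learns only whether they did. Brüstle, Di Gregorio, Fusco and Leonardi recently obtained expected regret $O(T^{2/3}\log^{7/3}T)$ for this problem against an oblivious adversary. The best lower bound was $\Omega(T^{2/3})$, inherited from one-sided pricing.

We first give a polynomial-time algorithm with regret $O(T^{2/3}\log T)$. The bound holds with high probability, even against an adaptive adversary.

We then show that an adaptive adversary can force regret $\Omega(T^{2/3}\log T)$, which determines the minimax rate up to a constant factor. For i.i.d. valuations we prove a lower bound of $\Omega(T^{2/3}\log^{2/3}T)$. Learning two prices is therefore strictly harder than learning one.

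## 1 Introduction

In bilateral trade, a seller owns a good, a buyer wants it, and neither reveals what it is worth to them [17]. A broker can mediate by making a take-it-or-leave-it offer to each. When this is repeated over $T$ rounds with new agents, the broker's performance is measured by its regret: the profit lost relative to the best fixed pair of offers.

The exponent of $T$ in this problem was settled recently. Castiglioni, Lunghi and Marchesi [9] obtained regret $O(T^{2/3}\log^{9/2}T)$ for i.i.d. valuations. Brüstle, Di Gregorio, Fusco and Leonardi [6, Theorem 4.1] obtained $O(T^{2/3}\log^{7/3}T)$ for every valuation sequence fixed in advance. Up to logarithms, both match the rate $\Theta(T^{2/3})$ of pricing for a single buyer [16, 2].

These results leave open whether the second price has any asymptotic cost. We show that it does, and that against an adaptive adversary the cost is exactly one logarithm.

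### 1.1 Our Results

Our algorithm sees only whether trade occurred. Our lower bounds also apply to learners that see each agent's decision.

- Against any adaptive adversary, our algorithm has regret $O(T^{2/3}\log(T/\delta))$ with probability at least $1-\delta$ (Theorem 4.1). It never subsidizes a trade. It uses $\widetilde O(T^{4/3})$ operations per round, compared with the bound $\widetilde O(T^4)$ given in [6].
- For every algorithm, some i.i.d. instance forces regret $\Omega(T^{2/3}\log^{2/3}T)$ (Theorem 5.1).
- For every algorithm, some adaptive adversary forces regret $\Omega(T^{2/3}\log T)$ (Theorem 5.2).

| Setting | Earlier upper bound | Our upper bound | Our lower bound |
|---|---|---|---|
| Adaptive adversary | not treated in [6, 9] | $O(T^{2/3}\log T)$ | $\Omega(T^{2/3}\log T)$ |
| Oblivious adversary | $O(T^{2/3}\log^{7/3}T)$ [6] | $O(T^{2/3}\log T)$ | $\Omega(T^{2/3}\log^{2/3}T)$ |
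| Stochastic | $O(T^{2/3}\log^{7/3}T)$ [6] | $O(T^{2/3}\log T)$ | $\Omega(T^{2/3}\log^{2/3}T)$ |

*Table 1: Regret bounds with one-bit feedback. The earlier lower bound in every row is $\Omega(T^{2/3})$ [16].*

In the last two rows a gap of $\log^{1/3}T$ remains, which we do not close.

### 1.2 Challenges

**Sharing one observation across scales.** The estimators in [6, 9] write a trade probability as a sum of about $\log T$ differences along a tree of seller prices. They then sample each difference separately. To reach the optimal rate, we make a single observation serve all levels of the tree. The same observation must also earn almost as much as the prices the learner currently favors.

**Defeating sequential tests.** The classical lower bound hides one bump in a flat profit function. In two dimensions, about $\log T$ bumps of different shapes fit on top of one hidden point. This increases the advantage of that point, but a learner who finds one bump can use it to locate the others. A tight construction has to prevent this while keeping most of the advantage.

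### 1.3 Related work

**Learning in bilateral trade.** Cesa-Bianchi et al. [11] study regret for gains from trade. Di Gregorio et al. [13] study profit over general truthful mechanisms. For posted-price profit with i.i.d. valuations, Castiglioni, Lunghi and Marchesi obtained the exponents $3/4$, $7/10$ and $2/3$ in turn [7, 8, 9].

We take from [6] the tree over seller prices and the telescoping sum along its paths. A related decomposition appears in [9]. Our identity (2) is the counterpart of the auxiliary measure of mass three in [6].

**Adversarial learning.** The algorithm in [6] bounds an information ratio and solves a minimax game in each round. Foster et al. [15] relate such ratios to guarantees against adaptive adversaries in general, so our main contribution is the exact rate. We use exponential weights with explicit estimators. The variance bonus follows Exp3.P [3], and the truncation follows Catoni [10].

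**Lower bounds.** Our base instance is an equal-profit distribution, as in [16]. Perturbations on rectangles of equal area and varying shape are a standard source of logarithms in the estimation of multivariate distribution functions [5, 14]. Our potential is the exponential overlap moment used to study hidden paths [1].

Adaptive adversaries give sharp bandit lower bounds in [12] and [4]. In [4], the adversary withdraws an arm's advantage after enough plays. Ours withdraws bumps according to the learner's posterior.

## 2 The Learning Model

In round $t$, the seller and buyer have valuations $(s_t,b_t)\in[0,1]^2$, and the learner posts $(p_t,q_t)\in[0,1]^2$. If $s_t\le p_t$ and $q_t\le b_t$, trade occurs and the learner earns $q_t-p_t$.

We reflect the buyer's axis. An action is $a=(x,y)=(p,1-q)$, and a valuation is $v=(v_1,v_2)=(s,1-b)$. The trade bit, the spread and the profit are
$$f_v(a)=\mathbf 1\{v_1\le x,\ v_2\le y\},\qquad g(a)=1-x-y,\qquad r_v(a)=g(a)f_v(a).$$
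We write $r_t$ for $r_{v_t}$.

> **Learning protocol.** For $t=1,\dots,T$:
> 1. The environment chooses a hidden valuation $v_t$.
> 2. The learner posts an action $a_t$.
> 3. The learner earns $r_t(a_t)$ and observes $f_{v_t}(a_t)$.

With *two-bit feedback*, the learner observes the two acceptance decisions separately.

An *adaptive* adversary chooses $v_t$ using rounds $1,\dots,t-1$ and its own randomness. An *oblivious* adversary fixes the whole sequence beforehand. In the *stochastic* setting the $v_t$ are i.i.d., and their two coordinates may be correlated. Define
$$\mathrm{Reg}_T=\sup_{a\in[0,1]^2}\sum_{t=1}^T\bigl(r_t(a)-r_t(a_t)\bigr),\qquad R_T=\sup_{a\in[0,1]^2}\mathbb E\sum_{t=1}^T\bigl(r_t(a)-r_t(a_t)\bigr).$$
The second quantity is the regret used in [6], and $R_T\le\mathbb E\,\mathrm{Reg}_T$. We bound $\mathrm{Reg}_T$ from above and $R_T$ from below, so our rates hold for both notions.

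Throughout, $T\ge2$, and $C$ denotes a universal constant that may change between statements.

## 3 Technical Overview

This section is informal. The proofs are in Sections 4 and 5.

### 3.1 $O(T^{2/3}\log T)$ Regret for the Adversarial Setting

Take a price grid of mesh $1/K$, and let $w$ be the learner's current weights. We perturb $w$ so that the expected profit changes by $O(\log K/K)$ for every valuation. From one trade bit we then estimate the profit of every action. These estimates never underestimate in expectation. Averaged over $w$, their bias is $O(\log K/K)$ and their second moment is $O(K\log K)$. Exponential weights with learning rate $\eta$ then has regret of order
$$\frac{\log K}{\eta}+\eta TK\log K+\frac{T\log K}{K}.$$
This is $T^{2/3}\log T$ for $K\approx T^{1/3}$ and $\eta=K^{-2}$.

To build the perturbation, we arrange the seller prices in a binary tree. At each node, we smooth the weight of that node along the buyer axis with a two-sided exponential kernel. Sparser nodes need wider kernels. However, the smoothed weights of two children must add up to that of their parent, since otherwise they do not describe one sampling distribution.

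Lemma 4.3 reconciles these requirements. It shows that the same smoothed measure can be written *exactly* with a wider kernel, after a change of clock on the buyer axis.

### 3.2 Separation Between Bilateral Trade and One-Sided Pricing

We hide a point and stack $n+1$ bumps on it. Each bump has height and area of order $1/N$, where $N=3^n$. The hidden point gains about $n/N$ per round, and a query gives about $n/N^3$ units of information. Taking $N^3\approx Tn$ gives the stochastic lower bound.

For the adaptive bound we take $N^3\approx T$. The adversary tracks the posterior of the hidden point, and suspends a bump whenever that posterior is too concentrated around it. This rule limits how fast the posterior can concentrate. A potential argument then shows that few bumps are suspended on average.

## 4 $O(T^{2/3}\log T)$ Regret for the Adversarial Setting

**Theorem 4.1 (Regret bound).** *Algorithm 1 uses one-bit feedback, posts only prices with $p_t<q_t$, and takes $\widetilde O(T^{4/3})$ operations per round. For every adaptive adversary and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
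$$\mathrm{Reg}_T\le C\,T^{2/3}\log(T/\delta).$$
*In particular, $R_T\le\mathbb E\,\mathrm{Reg}_T=O(T^{2/3}\log T)$.*

We first derive the theorem from the next lemma, which is proved in Sections 4.3–4.5.

**Lemma 4.2 (Optimistic sampling).** *Let $K\ge2^{10}$ be a power of two, let $Q=X\times Y\subset[0,1]^2$ be finite, and let $w$ be a distribution on $Q$. There is a randomized routine that posts one action $\mathbf a\in Q$ and uses the trade bit to compute estimates $\hat f(a)$ for all $a\in Q$. There are also numbers $V(a)$, depending only on $(K,Q,w)$, such that the following hold for every $v\in[0,1]^2$, with $\varepsilon=C\log K/K$:*

1. $\bigl|\mathbb E f_v(\mathbf a)-\sum_a w(a)f_v(a)\bigr|\le\varepsilon$.
2. $\mathbb E\hat f(a)\ge f_v(a)$ *for all $a$, and* $\sum_a w(a)\bigl(\mathbb E\hat f(a)-f_v(a)\bigr)\le\varepsilon$.
3. $\mathbb E\hat f(a)^2\le V(a)$ *for all $a$, and* $\sum_a w(a)V(a)\le K^2\varepsilon$.

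### 4.1 The algorithm

Let $K$ be the smallest power of two that is at least $\max\{2^{10},T^{1/3}\}$, and let $\eta=K^{-2}$. The action set $\mathscr A$ consists of the price pairs $(p,q)=(i/K,j/K)$ with $0\le i<j\le K-1$.

We partition $\mathscr A$ into product sets, called *blocks*. Each dyadic interval of indices of length $K2^{-k}\ge2$ gives one block, in which $i$ ranges over the lower half and $j$ over the upper half. There are $2^k$ blocks of scale $k$, and $0<g\le2^{-k}$ on each.

Let $\psi(z)=\max\{-1,\min\{1,z\}\}$.

> **Algorithm 1.** Start with $w_1$ uniform on $\mathscr A$. In round $t$:
> 1. For each block $Q$, compute the numbers $V(a)$ of Lemma 4.2 for $w_t(\cdot\mid Q)$. For $a\in Q$, set $\sigma_t^2(a)=g(a)^2V(a)/w_t(Q)$.
> 2. Draw a block $Q$ with probability $w_t(Q)$ and run its routine. This posts $a_t$.
> 3. Set $\hat r_t(a)=g(a)\hat f(a)/w_t(Q)$ on the drawn block, and $\hat r_t(a)=0$ elsewhere.
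> 4. Update $w_{t+1}(a)\propto w_t(a)e^{\gamma_t(a)}$, where
> $$\gamma_t(a)=\begin{cases}\psi(\eta\hat r_t(a))+\eta^2\sigma_t^2(a)&\text{if }\eta\sigma_t^2(a)\le1,\\ \eta&\text{otherwise.}\end{cases}$$

### 4.2 Proving the regret bound

*Proof of Theorem 4.1.* Let $\mathbb E_t$ denote expectation given the past and $v_t$. Parts 2 and 3 of Lemma 4.2 give
$$\mathbb E_t\hat r_t(a)\ge r_t(a)\ge0,\qquad \mathbb E_t\hat r_t(a)^2\le\sigma_t^2(a),\qquad \sum_aw_t(a)\sigma_t^2(a)\le\sum_{k\ge0}2^k4^{-k}K^2\varepsilon=2K^2\varepsilon.\tag{1}$$
Profit is a signed mixture of trade bits, with total weight three:
$$r_v=f_v-\int_0^1f_{(\max\{v_1,z\},\,v_2)}\,dz-\int_0^1f_{(v_1,\,\max\{v_2,z\})}\,dz.\tag{2}$$
Part 1 of the lemma therefore gives $\sum_aw_t(a)r_t(a)\le\mathbb E_tr_t(a_t)+3\varepsilon$. Adding the bias bound from part 2, we get
$$\sum_aw_t(a)\,\mathbb E_t\hat r_t(a)\le\mathbb E_tr_t(a_t)+4\varepsilon.\tag{3}$$

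Fix $a$, and write $\xi=\eta^2\sigma_t^2(a)$ and $\chi=\eta\,\mathbb E_t\hat r_t(a)\ge0$. We claim that
$$\mathbb E_te^{\eta r_t(a)-\gamma_t(a)}\le1,\qquad \mathbb E_te^{\gamma_t(a)}\le1+\chi+7\xi.\tag{4}$$
If $\xi>\eta$, these follow from $r_t(a)\le1$ and $e^\eta\le1+2\eta$. Otherwise $\xi\le1$ and $\chi\le\sqrt\xi\le1$. Since $e^{\pm\psi(z)}\le1\pm z+z^2$ for all real $z$,
$$\mathbb E_te^{-\gamma_t(a)}\le e^{-\xi}(1-\chi+\xi)\le e^{-\chi}\le e^{-\eta r_t(a)},$$
$$\mathbb E_te^{\gamma_t(a)}\le(1+2\xi)(1+\chi+\xi)\le1+\chi+7\xi.$$
This proves (4).

Let $Z_t=\sum_aw_t(a)e^{\gamma_t(a)}$. By (1), (3) and (4),
$$\mathbb E_tZ_t\le\exp\bigl(\eta\,\mathbb E_tr_t(a_t)+18\eta\varepsilon\bigr).$$
This inequality and the first one in (4) define nonnegative supermartingales. We apply Markov's inequality to them, with a union bound over $\mathscr A$, and Azuma's inequality to the realized profits. With probability at least $1-\delta$, all of the following hold:
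$$\begin{aligned}
\eta\sum_tr_t(a)&\le\sum_t\gamma_t(a)+\log(3|\mathscr A|/\delta)\qquad\text{for every }a\in\mathscr A,\\
\sum_t\log Z_t&\le\eta\sum_t\mathbb E_tr_t(a_t)+18\eta\varepsilon T+\log(3/\delta),\\
\sum_t\mathbb E_tr_t(a_t)&\le\sum_tr_t(a_t)+\sqrt{2T\log(3/\delta)}.
\end{aligned}$$
Also $\sum_t\gamma_t(a)\le\sum_t\log Z_t+\log|\mathscr A|$, because $w_{T+1}(a)\le1$. Chaining these inequalities and adding the discretization error from Appendix A.1 gives
$$\mathrm{Reg}_T\le2K^2\log(3K^2/\delta)+18\varepsilon T+\sqrt{2T\log(3/\delta)}+2T/K.$$
Since $K=\Theta(T^{1/3})$, this is $O(T^{2/3}\log(T/\delta))$. The algorithm does not depend on $\delta$, so integrating the tail gives the bound in expectation. The running time is checked in Appendix A.2. ∎

### 4.3 Smoothing with a variable clock

Fix a positive integer $m$. A *clock* is a continuous, positive, $m$-periodic function $\kappa$ on $\mathbb R$. It defines the distance $d_\kappa(u,u')=|\int_u^{u'}\kappa|$. For a nonempty set $S\subseteq\{0,\dots,m-1\}$, let $\bar S=S+m\mathbb Z$ and
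$$H_{S,\kappa}(u)=\frac12\sum_{i\in\bar S}e^{-d_\kappa(u,i)}.$$
Thus $\kappa H_{S,\kappa}$ is the density obtained by smoothing each point of $\bar S$ with a two-sided exponential kernel in the distance $d_\kappa$.

**Lemma 4.3 (Change of clock).** *The function $H=H_{S,\kappa}$ has the following properties.*

1. *It is continuous, and $|(\log H)'|\le\kappa$ outside $\bar S$.*
2. *At most $2eH(u)$ points of $\bar S$ lie within $d_\kappa$-distance $1$ of $u$.*
3. *We have $\int_0^m\kappa H=|S|$. For every $u\in[0,m)$,*
$$\Bigl|\int_u^m\kappa H-|S\cap[u,m)|\Bigr|\le H(u)+H(0).$$
4. *For $\tau>0$, let $\tilde H=\sqrt{H^2+\tau^2}$ and $\tilde\kappa=\kappa H/\tilde H$. Then $H_{S,\tilde\kappa}=\tilde H$.*

*Proof.* Part 2 holds because each such point contributes at least $1/(2e)$ to $H(u)$. For the other parts, define
$$D(u)=\frac12\sum_{i\in\bar S,\ i\ge u}e^{-d_\kappa(u,i)}-\frac12\sum_{i\in\bar S,\ i<u}e^{-d_\kappa(u,i)}.$$
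Both $H$ and $D$ are periodic, and $|D|\le H$. Moreover,
$$H'=\kappa D\ \text{ and }\ D'=\kappa H\ \text{ outside }\bar S;\qquad H\text{ is continuous};\qquad D\text{ jumps by }-1\text{ at each point of }\bar S.\tag{5}$$
This gives part 1. It also gives $D(m)-D(u)=\int_u^m\kappa H-|S\cap[u,m)|$, which implies part 3.

For a given clock, (5) has only one periodic solution. Indeed, the difference $(\Delta_H,\Delta_D)$ of two solutions is continuous and satisfies $(\Delta_H\pm\Delta_D)'=\pm\kappa(\Delta_H\pm\Delta_D)$. Periodicity forces it to vanish.

Outside $\bar S$, we have
$$\tilde H'=\frac{H\kappa D}{\tilde H}=\tilde\kappa D,\qquad D'=\kappa H=\tilde\kappa\tilde H.$$
So $(\tilde H,D)$ solves (5) for the clock $\tilde\kappa$. Uniqueness gives part 4. ∎

### 4.4 Estimating half of a list of actions

We first treat a list of equally weighted actions, called *tokens*, and provide estimates for half of them.

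**Lemma 4.4.** *Let $\tau\ge2$ and $m\ge32\tau$ be powers of two, and let $L=\log_2(m/\tau)$. Let $a_0,\dots,a_{m-1}$ be tokens in a finite product set $Q$, with repetitions allowed. There are a set of $m/2$ served tokens, numbers $V_i$, and a routine that posts one action $\mathbf a\in Q$ and computes an estimate $\hat f_i$ for each served token. For every $v$, they satisfy:*

1. $\bigl|m\,\mathbb Ef_v(\mathbf a)-\sum_{i=0}^{m-1}f_v(a_i)\bigr|\le C\tau L$.
2. $\mathbb E\hat f_i\ge f_v(a_i)$ *for served $i$, and* $\sum_{i\text{ served}}\bigl(\mathbb E\hat f_i-f_v(a_i)\bigr)\le C\tau L$.
3. $\mathbb E\hat f_i^2\le V_i$ *for served $i$, and* $\sum_{i\text{ served}}V_i\le Cm^2L/\tau$.

*Proof.* **Step 1: Arrange the seller coordinates in a tree.** Write $a_i=(x_i,y_i)$, numbered so that $y_0\le\dots\le y_{m-1}$. Separately, sort the tokens by $x_i$ and cut that list into $2^n$ consecutive groups of $32\tau$ tokens. Note that $n+1\le L$.

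The groups are the leaves $l=1,\dots,2^n$ of a complete binary tree. We identify a node $I$ with its set of leaves, and write $S_I$ for the indices of its tokens. Let $l(i)$ be the leaf of token $i$, and let $\bar x_l$ be the largest seller coordinate in leaf $l$. A pair $(l,u)$ with $u\in[0,m)$ represents the action $(\bar x_l,y_{\lfloor u\rfloor})\in Q$.

Fix $v$ for the analysis. If $v_1>\max_ix_i$ or $v_2>\max_iy_i$, then every trade bit and every estimate below is zero, and the claims involving $v$ are trivial. Otherwise, let $l^*$ be the first leaf with $\bar x_{l^*}\ge v_1$, and let $u^*$ be the first index with $y_{u^*}\ge v_2$. The pair $(l,u)$ trades exactly when $l\ge l^*$ and $u\ge u^*$.

Put $\bar f_i=\mathbf 1\{l(i)\ge l^*,\ i\ge u^*\}$. This equals $f_v(a_i)$ unless $l(i)=l^*$, and
$$\bar f_i\ge f_v(a_i),\qquad\sum_i\bigl(\bar f_i-f_v(a_i)\bigr)\le32\tau.\tag{6}$$

**Step 2: Give each node a clock.** Work downward from the root. For a node $I$, let $\kappa$ be its parent's clock, with $\kappa\equiv1$ if $I$ is the root. Define
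$$G_I=H_{S_I,\kappa},\qquad H_I=\sqrt{G_I^2+\tau^2},\qquad\kappa_I=\kappa\,\frac{G_I}{H_I},\qquad\rho_I=\kappa G_I=\kappa_IH_I.$$
Write $d_I$ for $d_{\kappa_I}$. Clocks, and hence distances, decrease down the tree.

By Lemma 4.3(4), $H_I=H_{S_I,\kappa_I}$. So the children $J,J'$ of $I$ satisfy
$$G_J+G_{J'}=H_I\le G_I+\tau,\qquad\rho_J+\rho_{J'}=\rho_I.\tag{7}$$
At the root, $G_I\le\sum_{k\ge0}e^{-k}\le\tau$.

Let $J_0,\dots,J_n=\{l^*\}$ be the path from the root to $l^*$, and let $J_j'$ be the sibling of $J_j$. Summing (7) along this path, and then over the whole tree, gives the pointwise bounds
$$G_{l^*}+\sum_{j=1}^nG_{J'_j}\le(n+1)\tau,\qquad\sum_{l}H_l\le2^{n+1}\tau=\frac m{16}.\tag{8}$$

**Step 3: Choose the action and the served tokens.** The routine draws $(l,u)$ with density $\rho_l(u)/m$ and posts the corresponding action. This is a probability density by Lemma 4.3(3).

The set $\{l\ge l^*\}$ is the disjoint union of $\{l^*\}$ and some of the nodes $J_j'$. Apply Lemma 4.3(3) to each of these nodes with its parent's clock, and use (8). This gives
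$$\Bigl|m\,\mathbb Ef_v(\mathbf a)-\sum_i\bar f_i\Bigr|\le2(n+1)\tau.$$
Together with (6), it proves part 1.

Call token $i$ *interior* if $d_{l(i)}(0,i)>1$ and $d_{l(i)}(i,m)>1$. If $i$ is not interior, then $i$ or $i-m$ lies within $d_{l(i)}$-distance $1$ of $0$. By Lemma 4.3(2) and (8), there are at most $2e\sum_lH_l(0)<m/2$ such tokens. We serve $m/2$ of the interior tokens.

**Step 4: Define optimistic estimates.** Fix a served token $i$, with path $I_0\supset\dots\supset I_n=\{l(i)\}$. Define
$$\alpha_j(l)=\mathbf 1\{l\in I_j\}\frac{\rho_l(i)}{\rho_{I_j}(i)},\qquad\beta_j^\pm(u)=\kappa_{I_j}(u)\,\mathbf 1\{\pm(u-i)\ge0,\ d_{I_j}(u,i)\le1\}.$$
Each $\alpha_j$ is a distribution on leaves, and $\alpha_n$ is the point mass at $l(i)$. Each $\beta_j^\pm$ is a probability density. Its support lies in $(0,m)$ because $i$ is interior.

For $j<n$, let $\beta_j=\beta_j^+$ if $I_{j+1}$ is the right child of $I_j$, and $\beta_j=\beta_j^-$ otherwise. Set
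$$\mu_i(l,u)=\alpha_0(l)\beta_0^+(u)+\sum_{j=0}^{n-1}\bigl(\alpha_{j+1}(l)-\alpha_j(l)\bigr)\beta_j(u).$$
With $(l,u)$ the sampled pair, the estimate is
$$\hat f_i=m\,\frac{\mu_i(l,u)}{\rho_l(u)}\,f_v(\mathbf a).$$

Write $\bar\alpha_j=\sum_{l\ge l^*}\alpha_j(l)$ and $\bar\beta=\int_{u^*}^m\beta$, and let $\iota=\mathbf 1\{i\ge u^*\}$. Since $\bar f_i=\bar\alpha_n\iota$, telescoping gives
$$\mathbb E\hat f_i-\bar f_i=\bar\alpha_0(\bar\beta_0^+-\iota)+\sum_{j=0}^{n-1}(\bar\alpha_{j+1}-\bar\alpha_j)(\bar\beta_j-\iota).\tag{9}$$
We have $\bar\beta_j^-\le\iota\le\bar\beta_j^+$. Also $\bar\alpha_{j+1}\ge\bar\alpha_j$ for a right child, and $\bar\alpha_{j+1}\le\bar\alpha_j$ for a left child. Every term in (9) is therefore nonnegative. By (6), $\mathbb E\hat f_i\ge f_v(a_i)$.

**Step 5: Bound the total bias.** The first term in (9) is at most $1$, and it vanishes unless $d_{I_0}(i,u^*)\le1$. Its sum over $i$ is at most $2eH_{I_0}(u^*)\le4e\tau$.

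The term with index $j$ vanishes unless $I_j=J_j$ and $d_{J_j}(i,u^*)\le1$. Consider the tokens satisfying these conditions that lie in a given child $J$ of $J_j$, and let $J'$ be the other child. By Lemma 4.3(2), there are at most $2eG_J(u^*)$ of them. For each one, Lemma 4.3(1) bounds the term by
$$|\bar\alpha_{j+1}-\bar\alpha_j|\le\alpha_j(J')=\frac{G_{J'}(i)}{H_{J_j}(i)}\le e^2\frac{G_{J'}(u^*)}{H_{J_j}(u^*)}.$$
The two children together contribute at most
$$4e^3\,\frac{G_{J_{j+1}}(u^*)\,G_{J'_{j+1}}(u^*)}{H_{J_j}(u^*)}\le4e^3G_{J'_{j+1}}(u^*).$$
By (8), the sum over $j$ is at most $4e^3(n+1)\tau$. Adding (6) proves part 2.

**Step 6: Bound the second moment.** We first show that the conditional law of the leaf changes slowly with $u$.

**Claim 4.5.** *If $J\subseteq I$ are nodes, then $|(\log(\rho_J/\rho_I))'|\le3\kappa_I$ outside the integers.*

*Proof of the claim.* Label the nodes on the path from $I$ to $J$ by $0,\dots,k$. Let $\vartheta_j=G_j/H_j=\kappa_j/\kappa_{j-1}$ for $j\ge1$. Then $\rho_J/\rho_I=(H_k/H_0)\prod_{j=1}^k\vartheta_j$. From $H_j^2=G_j^2+\tau^2$ and Lemma 4.3(1),
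$$|(\log\vartheta_j)'|=(1-\vartheta_j^2)\,|(\log G_j)'|\le2(1-\vartheta_j)\kappa_{j-1}=2(\kappa_{j-1}-\kappa_j).$$
These bounds telescope. The total is at most $\kappa_k+\kappa_0+2(\kappa_0-\kappa_k)\le3\kappa_0$. ∎

Fix a served token $i$ and a position $u$. Let $h$ be the smallest index with $d_{I_h}(u,i)\le1$. If there is none, then $\mu_i(\cdot,u)=0$. The terms of $\mu_i(\cdot,u)$ with $j<h$ vanish, and so does its first term if $h>0$. Claim 4.5 gives
$$e^{-3}\le\frac{\rho_J(u)}{\rho_{I_h}(u)\,\alpha_h(J)}\le e^3\qquad\text{for every node }J\subseteq I_h.\tag{10}$$

Consider the inner product $\langle\varphi,\varphi'\rangle=\sum_{l\in I_h}\varphi(l)\varphi'(l)/\alpha_h(l)$. The differences $\alpha_{j+1}-\alpha_j$ with $j\ge h$ are pairwise orthogonal. Indeed, $(\alpha_{j+1}-\alpha_j)/\alpha_h$ is constant on $I_{j+1}$, while each later difference is supported on $I_{j+1}$ and sums to zero. The differences are also orthogonal to $\alpha_h$, and $\|\alpha_{j+1}-\alpha_j\|^2\le1/\alpha_h(I_{j+1})$. Applying (10) to the leaves, we get
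$$\sum_l\frac{\mu_i(l,u)^2}{\rho_l(u)}\le\frac{e^3}{\rho_{I_h}(u)}\Bigl(\beta_0^+(u)^2+\sum_{j=h}^{n-1}\frac{\beta_j(u)^2}{\alpha_h(I_{j+1})}\Bigr).$$

For $j\ge h$ we have $d_{I_j}(u,i)\le1$. So (10) and Lemma 4.3(1) give
$$\rho_{I_h}(u)\,\alpha_h(I_{j+1})\ge e^{-3}\kappa_{I_j}(u)G_{I_{j+1}}(u)\ge e^{-4}\kappa_{I_j}(u)G_{I_{j+1}}(i).$$
Now use $(\beta_j^\pm)^2=\kappa_{I_j}\beta_j^\pm$ and $\rho_{I_0}\ge\tau\kappa_{I_0}$, and integrate over $u$:
$$\mathbb E\hat f_i^2\le m\int_0^m\sum_l\frac{\mu_i(l,u)^2}{\rho_l(u)}\,du\le e^7m\Bigl(\frac1\tau+\sum_{j=1}^n\frac1{G_{I_j}(i)}\Bigr)=:V_i.$$

It remains to sum over $i$. Let $J$ be a child of $I$. Since $H_I\ge\tau$, we have $\int_0^m\kappa_I\le|S_I|/\tau$, and the right side is an integer. Cut $[0,m)$ into $|S_I|/\tau$ intervals of $d_I$-length at most $1$.

If an interval contains $k\ge1$ points of $S_J$, then $G_J\ge k/(2e)$ at each of them. Hence
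$$\sum_{i\in S_J}\frac1{G_J(i)}\le\frac{2e|S_I|}{\tau}.$$
Over all nodes $J$ of one depth, these bounds add up to $4em/\tau$. So $\sum_iV_i\le e^7(1+4en)m^2/\tau$, which proves part 3. ∎

### 4.5 Proving the sampling lemma

*Proof of Lemma 4.2.* Let $M$ be the smallest power of two that is at least $K\max\{K,|Q|\}$. Give each action $n_a\in\{\lfloor Mw(a)\rfloor,\lceil Mw(a)\rceil\}$ tokens, with $M$ tokens in total. Then
$$\sum_a|w(a)-n_a/M|\le1/K,\qquad w(a)\le2n_a/M\ \text{ whenever }n_a\ge1.\tag{11}$$

We apply Lemma 4.4 in stages $k=0,\dots,\log_2K-1$. Stage $k$ receives the $m_k=M2^{-k}$ tokens not yet served, and uses $\tau_k=(M/K)2^{-\lfloor k/2\rfloor}$. The hypotheses hold because $\tau_k\ge\sqrt K$ and
$$m_k/\tau_k=K2^{-\lceil k/2\rceil}\in[\sqrt K,K],\qquad \sqrt K\ge32.$$
After the last stage, $M/K$ tokens remain unserved.

Let $\omega_k=2^{-k/4}/8$, so that $\sum_k\omega_k<1$. With probability $P_k=\omega_km_k/M$, run the routine of stage $k$. With the remaining probability, post a token directly: token $i$ is posted with probability
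$$\frac1M\Bigl(1-\sum_{k:\text{ stage }k\text{ receives }i}\omega_k\Bigr).$$
All these probabilities sum to one.

A token served at stage $k$ gets the estimate $\hat f_i/P_k$ if that stage is run, and $0$ otherwise. This has the same mean as $\hat f_i$, and second moment at most $V_i/P_k$. A token that is never served gets the estimate $1$, with second-moment bound $1$.

By Lemma 4.4(1), $\mathbb Ef_v(\mathbf a)$ differs from the average of $f_v$ over all tokens by at most
$$\frac CM\sum_k\tau_k\log_2K=O\Bigl(\frac{\log K}K\Bigr).$$
By Lemma 4.4(2), all token biases are nonnegative, and their average is at most the same quantity plus $1/K$. By Lemma 4.4(3), the average second-moment bound is at most
$$\frac1K+C\log_2K\sum_k\frac{m_k}{\omega_k\tau_k}\le\frac1K+8CK\log_2K\sum_k2^{-k/4}=O(K\log K).$$

Finally, let $\hat f(a)$ and $V(a)$ be the averages of the estimates and of the second-moment bounds over the tokens of $a$. If $n_a=0$, set both to $1$. Jensen's inequality gives $\mathbb E\hat f(a)^2\le V(a)$. The actions without tokens have total weight at most $1/K$, so (11) transfers the three bounds from tokens to $w$. ∎

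## 5 Separation Between Bilateral Trade and One-Sided Pricing

Both theorems in this section hold for all sufficiently large $T$, even with two-bit feedback.

**Theorem 5.1 (Stochastic lower bound).** *For every algorithm, there is an i.i.d. instance with $R_T=\Omega(T^{2/3}\log^{2/3}T)$.*

An i.i.d. instance is a mixture of fixed sequences, so the same bound holds for oblivious adversaries.

**Theorem 5.2 (Adaptive lower bound).** *For every algorithm, there is an adaptive adversary with $R_T=\Omega(T^{2/3}\log T)$.*

### 5.1 The hard distributions

**The base distribution.** On $[0,1/4]^2$, take the measure with distribution function $1/(8(1-x-y))$. It has total mass $1/4$, including an atom at the origin and some mass on the axes. Its density in the interior is $1/(4(1-x-y)^3)\ge1/4$. Add atoms of mass $1/4$ at $(0,1)$, $(1,0)$ and $(1,1)$, and call the resulting distribution function $F_0$.

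Let $\Sigma=[0,1/4)^2$. Under $F_0$, every action has expected profit at most $1/8$, with equality on $\Sigma$. At an action in $\Sigma$, each of the four feedback outcomes has probability at least $1/8$.

**Rectangles and overlaps.** Fix $n$, and put $N=3^n$ and $\theta=1/(576N)$. Repeated trisection of $[0,1/4)$ gives $3^j$ half-open intervals of depth $j$. For $a\in\Sigma$ and a *level* $j\in\{0,\dots,n\}$, let $B_j(a)$ be the rectangle containing $a$ whose $x$-side has depth $j$ and whose $y$-side has depth $n-j$. Define
$$W(a,a')=\{j:B_j(a)=B_j(a')\},\qquad\ell(a,a')=|W(a,a')|.$$
If either point lies outside $\Sigma$, set $W(a,a')=\emptyset$.

The *candidates* are the centers of the cells of the $3^{n+1}\times3^{n+1}$ grid on $\Sigma$. Let $\mathbf c$ be a uniformly random candidate.

**Claim 5.3.** *Each $W(a,a')$ is an interval of levels. For any three points of $\Sigma$, one of their three intervals is contained in the other two. For every action $a$ and every $k\ge1$,*
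$$\mathbb P\bigl(\ell(\mathbf c,a)=k\bigr)\le(n+1)\,3^{1-k}/N.\tag{12}$$

*Proof.* Let $k_x\le n$ be the largest depth at which the two $x$-coordinates share an interval, and define $k_y$ likewise. Then $W=\{j:n-k_y\le j\le k_x\}$.

Among the three pairs formed by three points, at least two attain the minimum of $k_x$. At least two also attain the minimum of $k_y$. Some pair attains both, and its interval is contained in the other two.

Finally, the rectangles $B_j(a)$ at $k$ consecutive levels intersect in a $3^{1-k}/N$ fraction of $\Sigma$. There are at most $n+1$ choices of those levels. ∎

**The bumps.** For an interval $I$, let $\phi_I$ be the continuous function that is $0$ outside $I$, equals $1$ on the middle third, and is linear on each outer third. For $B=I\times J$, let $\phi_B(x,y)=\phi_I(x)\phi_J(y)$.

Call level $j$ *central* for a candidate $c$ if $c$ lies in the central ninth of $B_j(c)$. Each level is central for $\mathbf c$ with probability $1/9$.

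**Claim 5.4.** *Let $\mathcal J$ be any set of central levels for $c$, and let $h=\theta\sum_{j\in\mathcal J}\phi_{B_j(c)}$. Then $0\le h(a)\le\theta\,\ell(c,a)$, and $F_0+h$ is a distribution function. Under it:*

1. *The action $c$ has expected profit at least $1/8+\theta|\mathcal J|/2$. Any action $a$ has expected profit at most $1/8+h(a)$.*
2. *At an action $a$, each feedback probability differs from its value under $F_0$ by $\pm h(a)$, with a sign depending only on the outcome. If $a\in\Sigma$, all four probabilities are at least $1/16$.*

*Proof.* The bound on $h$ holds because $0\le\phi_B\le\mathbf 1_B$. The function $\phi_B$ is the distribution function of the signed density $\phi_I'(x)\phi_J'(y)$. This density has zero marginals and magnitude at most $9/|B|=144N$. It vanishes when $x$ is in the middle third of $I$.

If $j<j'$ and $j$ is central, the $x$-side of $B_{j'}(c)$ lies in the middle third of the $x$-side of $B_j(c)$. So the signed densities for different levels in $\mathcal J$ have disjoint supports, up to null sets. The total change of density is at most $144N\theta=1/4$ in magnitude, and $F_0+h$ is a distribution function.

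Part 1 follows from $h(c)=\theta|\mathcal J|$ and $1/2\le g\le1$ on $\Sigma$. Part 2 follows because the marginals are unchanged and $h\le\theta(n+1)\le1/16$. ∎

### 5.2 The stochastic lower bound

*Proof of Theorem 5.1.* Choose the smallest $n$ with $N^3\ge T(n+1)$. Then $n=\Theta(\log T)$ and $N=\Theta((T\log T)^{1/3})$. For each candidate $c$, let $h_c$ use all of its central levels. Let $\mathbb P_c$ and $\mathbb P_0$ be the laws of the actions and feedback under i.i.d. draws from $F_0+h_c$ and $F_0$.

Bound the KL divergence of each round by the $\chi^2$ divergence. The chain rule and Claim 5.4 give
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_c)\le64\sum_t\mathbb E_0\,h_c(a_t)^2.$$
By (12), the average of this bound over $c$ is at most
$$64\,T\theta^2\,\frac{3(n+1)}N\sum_{k\ge1}k^23^{-k}=\frac{T(n+1)}{1152N^3}\le\frac1{1152}.$$
By the inequalities of Pinsker and Jensen, the average total variation distance between $\mathbb P_c$ and $\mathbb P_0$ is at most $1/48$.

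The variable $Y_c=\sum_th_c(a_t)$ lies in $[0,T\theta(n+1)]$. By (12), the average of $\mathbb E_0Y_c$ is at most $3T\theta(n+1)/N$. So the average of $\mathbb E_cY_c$ is at most $T\theta(n+1)(1/48+3/N)$.

A candidate has $(n+1)/9$ central levels on average. By Claim 5.4, the average regret against $c$ is at least
$$T\theta(n+1)\Bigl(\frac1{18}-\frac1{48}-\frac3N\Bigr)=\Omega(T^{2/3}\log^{2/3}T).$$
Some candidate attains this average. ∎

### 5.3 The adaptive lower bound

*Proof of Theorem 5.2.* Let $\Gamma=5760$, and choose the smallest $n$ with
$$1664\,T\theta^2\Gamma^2\le N.\tag{13}$$
This condition is the same as $N^3\ge166400\,T$. So $N=\Theta(T^{1/3})$ and $n\ge4$. For $t=0,\dots,T$, let $\lambda_t=5/2-t/(2T)$, which lies in $[2,5/2]$.

**Step 1: Define the adversaries.** There is one adversary for each candidate $c$. All of them compute the same distribution $\pi_t$ on candidates from the past actions and feedback, starting from the uniform $\pi_1$. The *load* of level $j$ at $c$ is
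$$U_{t,j}(c)=N\sum_{c':\ j\in W(c,c')}\pi_t(c')\,\lambda_t^{\ell(c,c')}.$$
Call $j$ *quiet* for $c$ in round $t$ if every interval of levels $W\ni j$ satisfies $\sum_{i\in W}U_{t,i}(c)\le\Gamma|W|$.

Let $h_{t,c}$ be the perturbation of Claim 5.4 on the levels that are both central and quiet for $c$. Adversary $c$ draws $v_t$ from $F_0+h_{t,c}$. Let $P_{t,c}$ be the resulting law of the two-bit feedback at $a_t$. After the feedback $z_t$, set $\pi_{t+1}(c')\propto\pi_t(c')P_{t,c'}(z_t)$ for every candidate $c'$.

Run the learner against adversary $\mathbf c$. By Bayes' rule, $\pi_t$ is the conditional law of $\mathbf c$ given the earlier actions, the earlier feedback and $a_t$.

**Step 2: Bound the signal at any action.** Fix $t$, the history, and an action $a$. Abbreviate $\pi=\pi_t$ and $h_c=h_{t,c}(a)$. Put
$$\bar h=\sum_c\pi(c)h_c,\qquad\Lambda(c,c')=\lambda_t^{\ell(c,c')}-1\ge0.$$

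**Claim 5.5.** *We have*
$$\bar h\le\frac{2\theta\Gamma(n+1)}N,\qquad\sum_{c,c'}\pi(c)\pi(c')\,h_ch_{c'}\Lambda(c,c')\le\frac{26\,\theta^2\Gamma^2(n+1)}{N^2}.$$

*Proof of the claim.* Let $E$ be the set of candidates $c$ that have a quiet level in $W(c,a)$. Then $h_c\le\theta\,\ell(c,a)\mathbf 1\{c\in E\}$. By the definition of quiet,
$$\sum_{j\in W(c,a)}U_{t,j}(c)\le\Gamma\,\ell(c,a)\qquad\text{for }c\in E.\tag{14}$$

For a nonempty interval $W$, let $E_W=\{c\in E:W(c,a)=W\}$. Any two members of $E_W$ share all the levels in $W$. So $U_{t,j}(c)\ge N2^{|W|}\pi(E_W)$ for $c\in E_W$ and $j\in W$. With (14), this gives $\pi(E_W)\le\Gamma2^{-|W|}/N$. Hence
$$\pi\{c\in E:\ell(c,a)=k\}\le(n+1)\,\Gamma2^{-k}/N.\tag{15}$$
The first bound follows from $\sum_kk2^{-k}=2$.

For the second bound, suppose that $c,c'\in E$ and $\Lambda(c,c')>0$. Then $W(c,a)$, $W(c',a)$ and $W(c,c')$ are all nonempty. By Claim 5.3, $W(c,c')$ meets $W(c,a)$. So for every $c\in E$,
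$$\sum_{c'\in E}\pi(c')\Lambda(c,c')\le\frac1N\sum_{j\in W(c,a)}U_{t,j}(c)\le\frac{\Gamma\,\ell(c,a)}N.$$
On $E\times E$, use $h_ch_{c'}\le(h_c^2+h_{c'}^2)/2$ and the symmetry of $\Lambda$. The double sum is then at most
$$\frac{\theta^2\Gamma}{N}\sum_{c\in E}\pi(c)\,\ell(c,a)^3.$$
Now apply (15) and $\sum_kk^32^{-k}=26$. ∎

**Step 3: Show that the posterior stays spread out.** Define
$$\Phi(\pi,\lambda)=\sum_{c,c'}\pi(c)\pi(c')\bigl(\lambda^{\ell(c,c')}-1\bigr),\qquad\Psi_t=\sum_{c,c'}\pi_t(c)\pi_t(c')\,\ell(c,c')\,\lambda_t^{\ell(c,c')}.$$
Then $0\le\Phi(\pi_t,\lambda_t)\le\Psi_t$, and
$$N\Psi_t=\sum_c\pi_t(c)\sum_jU_{t,j}(c).\tag{16}$$

Condition on the earlier actions and feedback and on $a_t=a$. If $a\notin\Sigma$, the posterior does not change. Otherwise, let $\bar P=\sum_c\pi(c)P_{t,c}$. By Claim 5.4, $P_{t,c}(z)=\bar P(z)\pm(h_c-\bar h)$ and $\bar P(z)\ge1/16$. Therefore
$$\begin{aligned}
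\mathbb E\bigl[\pi_{t+1}(c)\pi_{t+1}(c')\bigr]&=\pi(c)\pi(c')\Bigl(1+(h_c-\bar h)(h_{c'}-\bar h)\sum_z\frac1{\bar P(z)}\Bigr)\\
&\le\pi(c)\pi(c')\bigl(1+64h_ch_{c'}+64\bar h^2\bigr).
\end{aligned}$$
Multiply by $\Lambda(c,c')$ and sum. Claim 5.5 and (13) give
$$\mathbb E\,\Phi(\pi_{t+1},\lambda_t)-\Phi(\pi_t,\lambda_t)\le\frac{n+1}{TN}+\frac{2(n+1)^2}{13\,TN}\Psi_t\le\frac{n+1}{TN}+\frac{\Psi_t}{10T},$$
where the last step uses $n\ge4$.

Lowering $\lambda$ reduces the potential. By convexity, $\lambda_{t-1}^k-\lambda_t^k\ge k\lambda_t^{k-1}/(2T)\ge k\lambda_t^k/(5T)$. So
$$\Phi(\pi_t,\lambda_t)\le\Phi(\pi_t,\lambda_{t-1})-\frac{\Psi_t}{5T}.$$
Combining the last two displays and taking full expectations,
$$\mathbb E\,\Phi(\pi_{t+1},\lambda_t)\le\mathbb E\,\Phi(\pi_t,\lambda_{t-1})+\frac{n+1}{TN}-\frac{\mathbb E\,\Psi_t}{10T}.$$

By (12), the initial potential satisfies
$$\Phi(\pi_1,\lambda_0)\le\frac{3(n+1)}N\sum_{k\ge1}(5/6)^k=\frac{15(n+1)}N.$$
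Summing over $t$, and using $\Phi\ge0$ and (16), we obtain
$$\frac1T\sum_{t=1}^T\mathbb E\sum_jU_{t,j}(\mathbf c)\le160(n+1).\tag{17}$$

**Step 4: Count the bumps that stay on.** The levels that are not quiet for $c$ form a union of intervals $W$ with $\sum_{j\in W}U_{t,j}(c)>\Gamma|W|$. A minimal subfamily with the same union covers each level at most twice. So at most $(2/\Gamma)\sum_jU_{t,j}(c)$ levels are not quiet.

By (17), the expected number of such levels for $\mathbf c$, averaged over time, is at most $320(n+1)/\Gamma=(n+1)/18$. The expected number of central levels is $(n+1)/9$. On average, at least $(n+1)/18$ levels are therefore both central and quiet.

By Claim 5.4, the action $\mathbf c$ earns at least $T/8+T\theta(n+1)/36$ in expectation. By Claims 5.4 and 5.5, the learner earns at most $T/8+2T\theta\Gamma(n+1)/N$. Hence some fixed candidate $c$, used as both adversary and comparator, gives
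$$R_T\ge T\theta(n+1)\Bigl(\frac1{36}-\frac{2\Gamma}N\Bigr)=\Omega(T^{2/3}\log T).\qquad∎$$

## A Appendix

### A.1 The discretization error

We use the usual rounding argument, as in [6]. Given prices $(p,q)$, let $i=\lceil Kp\rceil$ and $j=\min\{\lfloor Kq\rfloor,K-1\}$. Then $q-p\le(j-i+2)/K$.

If $i<j$, the pair $(i/K,j/K)$ belongs to $\mathscr A$ and trades whenever $(p,q)$ does. If $i\ge j$, then $(p,q)$ earns at most $2/K$ per round, and we replace it by any pair in $\mathscr A$. Profits on $\mathscr A$ are nonnegative, so in both cases the replacement loses at most $2/K$ on every valuation.

### A.2 The running time

We count real arithmetic, square roots, exponentials, logarithms and uniform random draws as single operations.

In Lemma 4.4, the marginal density of $u$ is $\rho_{\mathrm{root}}/m$. To sample it, add a standard Laplace variable to a uniform token index and reduce modulo $m$. Then draw the leaf with probability $\rho_l(u)/\rho_{\mathrm{root}}(u)$. The routine needs function values and distances only at the integers $0,\dots,m$ and at $u$.

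Suppose the distances between consecutive such points are known for the parent's clock. The two one-sided sums in the proof of Lemma 4.3 satisfy cyclic first-order linear recurrences. They give $G_I$, $D$ and $H_I$ at all these points in $O(m)$ operations.

Between consecutive points, $H_I-D$ is positive and satisfies $(H_I-D)'=-\kappa_I(H_I-D)$. So each distance for $\kappa_I$ is the logarithm of a ratio of known one-sided values of $H_I-D$.

Each stage has at most $K$ nodes, so one block takes $\widetilde O(MK)$ operations, where $M\le2K(K+|Q|)$. There are $K-1$ blocks, and their sizes sum to less than $K^2$. One round therefore takes $\widetilde O(K^4)=\widetilde O(T^{4/3})$ operations.
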